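# Optimal regret for a growing pool of classifiers when few can be evaluated per instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Bae, Park and Bae bounded the regret of an online learner that adds a refitted classifier to a pool after each mistake, until the pool has $\theta$ members. We first sharpen their bound in its own setting. We then let the pool grow at arbitrary times, through $f$ generations, and let the learner evaluate only $m$ members per instance. On $n$ instances, the minimax regret against an oblivious environment is, up to universal constants,
$$\min\Big\{n,\ \sqrt{n\big(f\ln(e\theta/f)+(\theta/m)\ln(ef)\big)}\Big\}.$$
Against an adaptive environment, the second summand is multiplied by $\ln(e\theta)$. For $m=1$ this determines the regret of branching experts under bandit feedback, replacing the earlier bound $O(\sqrt{f\theta n\ln\theta})$ by the optimal $O(\sqrt{\theta n\ln(ef)})$.

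## 1. Introduction

The online logistic regression (OLR) algorithm of Dinh *et al.* [1] was designed to screen crowdsourced product ideas. It keeps a weighted pool of parameter vectors and predicts with one drawn at random. After a mistake, it multiplies the weight of that vector by $\omega=e^{-\alpha}$. If the pool has fewer than $\theta$ members, it also adds a refitted copy with weight 1. Theorem 1 of [1] bounds the regret against the best vector of the final pool by
$$\theta-1+\frac{\alpha(n-\theta+1)}{8}+\frac{\ln(\omega^{\theta-1}+\theta-1)}{\alpha}.\tag{1.1}$$

This result has two restrictions. The pool stops growing after $\theta-1$ mistakes, so no refit can respond to later changes in the data. Moreover, the proof's use of Hoeffding's inequality requires reducing the weight of *every* erring vector. This takes up to $\theta$ evaluations per instance, whereas the pseudocode of [1] evaluates only the vector drawn.

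We remove both restrictions and determine what their removal costs. There are three contributions.

- First, for the algorithm that is actually analyzed in [1], we replace the last term of (1.1) by a smaller one that stays bounded as $\theta$ grows (Theorem 1).
- Second, we give an algorithm for arbitrary growth times and any number of evaluations, with explicit bounds for oblivious and adaptive environments (Theorem 2).
- Third, we prove matching lower bounds for all values of the parameters (Theorem 3). Theorems 2 and 3 together are the main result.

Section 2 reviews earlier work. Section 3 presents the model, the algorithm and the theorems, Section 4 evaluates the bounds numerically, and Section 5 concludes. The proofs are in the Appendix.

## 2. Related work

### 2.1 Fixed pools

With all $\theta$ members evaluated, randomized weighted majority has the optimal regret $O(\sqrt{n\ln\theta})$ [2, 3]. With one evaluation, the problem is the adversarial bandit [4], whose oblivious minimax regret has order $\sqrt{\theta n}$ [5]. Bacchiocchi *et al.* [6] showed that high-probability bounds against adaptive adversaries need a further factor $\sqrt{\ln\theta}$. Seldin *et al.* [7] studied $m$ evaluations and obtained $O(\sqrt{(\theta/m)n\ln\theta})$ and $\Omega(\sqrt{(\theta/m)n})$.

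### 2.2 Growing pools

The closest work is the branching experts model of Gofer *et al.* [8], in which a new expert inherits the record of its parent. With full information, the worst-case regret has order $\sqrt{\theta n}$. With one evaluation and $f$ rounds of growth, their variant of Exp3 has regret $O(\sqrt{f\theta n\ln\theta})$. General tracking algorithms [4, 9] also pay a factor $\sqrt f$, and we know of no earlier bound that avoids it. Mourtada and Maillard [10] treat growing pools with full information. They keep future experts in the potential, as we do in Theorem 1.

Our algorithm combines several known devices. These are a mixture of entropy with a logarithmic barrier [11], implicit exploration [9], systematic sampling [12], and compensation for a member whose probability has fallen [13–15]. The oblivious lower bound applies the change of measure of [4] on many time scales at once. Table 1 compares the rates.

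Table 1. Order of the regret with one evaluation per instance, for large $n$

| Pool | Environment | Earlier work | This paper (tight) |
|---|---|---|---|
| Fixed | Oblivious | $\sqrt{\theta n}$ [4, 5] | same |
| Fixed | Adaptive | $\sqrt{\theta n\ln\theta}$, with high probability [6, 9] | same, in expectation |
| Growing | Oblivious | between $\sqrt{\theta n}$ and $\sqrt{f\theta n\ln\theta}$ [8] | $\sqrt{\theta n\ln(ef)}$ |
| Growing | Adaptive | $\tilde O(\sqrt{f\theta n})$ by tracking [9] | $\sqrt{\theta n\ln(ef)\ln\theta}$ |

## 3. Learning with a growing pool

### 3.1 The model

Throughout, $n\ge1$, $\theta\ge2$ and $1\le m,f\le\theta$ are integers known to the learner.

**Definition 1 (Protocol)**

In round $t=1,\dots,n$, the environment announces a nonempty pool $B_t\supseteq B_{t-1}$ of at most $\theta$ vectors. It also fixes hidden losses $\ell_t(j)\in[0,1]$ for $j\in B_t$, such as mistake indicators. The learner chooses $S_t\subseteq B_t$ with $|S_t|\le m$ and predicts with some $I_t\in S_t$. It then sees the losses of the members of $S_t$. Its total loss is $M=\sum_t\ell_t(I_t)$.

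The environment may be randomized. It is *oblivious* if it ignores the learner's choices, and *adaptive* if it may use $(S_s,I_s)$ for $s<t$.

**Definition 2 (Lineage)**

Let $b_j$ be the first round in which $j$ is in the pool. A *lineage* is a sequence $J=(j_1,\dots,j_r)$ with $1=b_{j_1}<\dots<b_{j_r}$. It follows each member from its birth until the next member is born, and follows $j_r$ to the end. Let $L(J)$ be the resulting loss, and put
$$\Re_f=M-\min\{L(J): J\text{ has at most }f\text{ members}\}.$$

**Definition 3 (Cloning environment)**

In a *cloning environment*, births occur in at most $f$ rounds, counting round 1. Each vector born later has an announced older parent, whose record of past losses it inherits.

As in [1], $\Re$ denotes $M$ minus the loss of the best final vector on the whole sequence. In a cloning environment, $\Re\le\Re_f$.

A refitted child may do better than its parent on past instances. Suppose that every chain of ancestors has at most $f$ members, and that these savings total at most $\Gamma$ along each chain. Telescoping along the chain gives $\Re\le\Gamma+\Re_f$. The choice $f=\theta$ is always valid.

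### 3.2 Growth on the first mistakes

**Theorem 1** *Run OLR from one vector of weight 1, with any refitting routine, multiplying the weight of every erring vector by $\omega=e^{-\alpha}$. Let $\zeta=(1+\omega)^2/4$. For $\alpha>0$ and $n\ge\theta-1$,*
$$E\,\Re\le\theta-1+\frac{\alpha(n-\theta+1)}8+\frac1\alpha\ln\sum_{i=0}^{\theta-1}\zeta^i.\tag{3.1}$$
*The sum is less than $4/(3(1-\omega))$ for every $\theta$, and (3.1) is strictly smaller than (1.1) for $\theta\ge3$.*

### 3.3 Growth at arbitrary times

For parameters $\alpha,\eta>0$ and a weight $w>0$, define
$$\psi(w)=\frac{w\ln w-w}{\alpha}+\frac{\varphi(w)}{m\eta},\qquad \varphi(w)=\theta w\ln(\theta w)-(1+\theta w)\ln(1+\theta w).$$
The derivative
$$\psi'(w)=\frac{\ln w}{\alpha}-\frac{\theta}{m\eta}\ln\Big(1+\frac1{\theta w}\Big)\tag{3.2}$$
is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

To *shift* $w$ by $s$ means to replace it by the $w'$ with $\psi'(w')=\psi'(w)+s$. To *normalize* means to shift all weights by the common amount $-\nu$ that makes their sum 1.

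Since $\varphi''(w)=1/(w(w+1/\theta))$, the function $\varphi$ acts as a logarithmic barrier above $1/\theta$ and as an entropy below it. A newborn can therefore receive weight $f/\theta$ at a barrier cost that is only logarithmic in $f$.

---

**Algorithm 1** GrowingPool$(\alpha,\eta,\lambda)$

In each round $t$:

1. Give each newborn $j$ the weight $w_j=f/\theta$ and the level $P_j=f/\theta$. Normalize.
2. **IF** $\lambda>0$, then **WHILE** some $j$ has $P_j\ge2/\theta$ and $w_j<P_j/2$: halve $P_j$, then shift $w_j$ by the *bonus* $1/(4m\eta P_j)$, and normalize.
3. Set $p_j=w_j$ and divide a circle of length 1 into arcs of lengths $p_j$. Draw a uniform point $\xi$. Let $I_t$ be the owner of $\xi$, and let $S_t$ consist of the owners of $\xi+i/m$ for $0\le i<m$. Thus $j\in S_t$ with probability $q_j=\min\{1,mp_j\}$.
4. Put $\gamma_j=4\lambda\eta mP_j$. Set $\hat\ell_t(j)=\ell_t(j)$ if $q_j=1$, and $\hat\ell_t(j)=\ell_t(j)\mathbf 1[j\in S_t]/(q_j+\gamma_j)$ otherwise.
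5. Shift each $w_j$ by $-\hat\ell_t(j)$. Normalize.

---

The algorithm does not need to know the parents. Write
$$G=f\ln\frac{e\theta}{f},\qquad H=\frac\theta m\ln(ef).$$

**Theorem 2** *For every $\alpha>0$, there are choices of $\eta$ and $\lambda$ for which Algorithm 1 satisfies, respectively,*
$$E\,\Re_f\le\frac{\alpha n}8+\frac{G-1}\alpha+4\sqrt{nH}\qquad\text{in every oblivious environment,}\tag{3.3}$$
$$E\,\Re_f\le\frac{\alpha n}8+\frac{G-1}\alpha+13\sqrt{nH\ln(e\theta)}\qquad\text{in every adaptive environment.}\tag{3.4}$$
*If $m=\theta$, the last terms can be omitted by evaluating the whole pool and dropping $\varphi$ and step 2.*

For $f=1$ we have $G-1=\ln\theta$, so the first two terms are the weighted majority bound behind (1.1). The best $\alpha$ makes their sum $\sqrt{n(G-1)/2}$. The next theorem shows that both bounds have the optimal order, even for the smaller regret $\Re$ and with the parents announced.

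**Theorem 3** *There is a universal $c>0$ such that, for all $n,\theta,f,m$ and every learner, there are cloning environments with losses in $\{0,1\}$, one oblivious and one adaptive, in which respectively*
$$E\,\Re\ge c\min\{n,\sqrt{n(G+H)}\},\qquad E\,\Re\ge c\min\{n,\sqrt{n(G+H\ln(e\theta))}\}.$$

These environments can be realized by logistic classifiers in $\mathbb R^\theta$, accessed only through evaluations. Take $\beta_j=e_j$ for an initial vector and $\beta_j=\beta_{\mathrm{parent}(j)}+e_j$ for a later one. Let all labels be 1, and let $x_t$ vanish on the coordinates of unborn vectors. The equations $\beta_j^Tx_t=1-2\ell_t(j)$, for $j\in B_t$, form a solvable triangular system.

With $f=m=1$, the oblivious lower bound has order $\sqrt{\theta n}$. This exceeds the optimized value of (1.1) when $\theta$ and $n/\theta$ are large. Hence no learner limited to one evaluation can guarantee (1.1) for arbitrary pools.

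## 4. Numerical illustration

The numbers below are values of the bounds, not experimental results. The first three rows of Table 2 use parameter settings from [1].

Table 2. Last term of the regret bound

| $\alpha$ | $\theta$ | In (1.1) | In (3.1) |
|---|---|---|---|
| 1 | 30 | 3.37 | 0.63 |
| 1 | 120 | 4.78 | 0.63 |
| 3 | 120 | 1.59 | 0.11 |
| 0.001 | $10^5$ | $1.15\cdot10^4$ | $6.91\cdot10^3$ |

The gain is much larger under continued growth. For $m=1$, $f=\theta=1000$ and $n=10^7$, the optimized bound (3.3) is about $1.2\cdot10^6$. The earlier rate $\sqrt{f\theta n\ln\theta}$ is about $8.3\cdot10^6$ before its constant is included.

## 5. Conclusions and future work

We sharpened the OLR bound and determined the minimax regret of a growing pool for every evaluation budget, up to universal constants. With one evaluation per instance, $f$ generations multiply the regret by a factor of order $\sqrt{\ln(ef)}$. An adaptive environment multiplies it by a further factor of order $\sqrt{\ln\theta}$.

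The leading constants remain open, as does the cost of not knowing $f$. Our lower bounds treat classifiers as black boxes, so better rates may be possible by exploiting a low-dimensional feature space.

# Appendix

## A. Proof of Theorem 1

Number the vectors $0,\dots,\theta-1$, so that $j$ joins just after the learner's $j$-th mistake. Until then, put $R_j(t)=j$. Afterwards, let $R_j(t)$ be the learner's total number of mistakes through round $t$, minus the mistakes of $j$ since it joined. The two definitions agree at the moment of joining. With $Z_t=\sum_je^{\alpha R_j(t)}$, we have $\Re\le\alpha^{-1}\ln Z_n$.

In round $t$, the algorithm draws a pool member $j$ with probability proportional to $e^{\alpha R_j(t-1)}$. Let $I$ indicate a mistake, and let $\mu$ be its conditional mean. The part of $Z_{t-1}$ belonging to the pool is multiplied by $e^X$, where
$$X=\alpha I+\ln(1-\mu+\mu\omega),$$
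and the rest is unchanged. Direct calculation and Hoeffding's lemma give, conditionally,
$$Ee^{-X}=1,\qquad Ee^X=1+\mu(1-\mu)(\omega+\omega^{-1}-2)\le\zeta/\omega,\qquad EX\le\alpha^2/8.$$

For $t\le\theta-1$, put $Y_t=\sum_{j\le t}e^{\alpha R_j(t)}$. Only vectors $j<t$ can be in the pool during round $t$, and $R_t(t)=t$. Since $\zeta/\omega\ge1$,
$$EY_t\le(\zeta/\omega)EY_{t-1}+\omega^{-t}.$$
As $Y_0=1$, it follows that $EZ_{\theta-1}=EY_{\theta-1}\le\omega^{-(\theta-1)}\sum_{i<\theta}\zeta^i$.

In a later round, let $q$ be the pool's share of $Z_{t-1}$. Conditionally on the past, Jensen's inequality gives
$$E\ln\frac{Z_t}{Z_{t-1}}=EX+E\ln\big(q+(1-q)e^{-X}\big)\le\frac{\alpha^2}8.$$
Summing over the last $n-\theta+1$ rounds and using $E\ln Z_{\theta-1}\le\ln EZ_{\theta-1}$ proves (3.1).

The identity $1-\zeta=(1-\omega)(3+\omega)/4$ gives the stated bound on the sum. The comparison with (1.1) is equivalent to
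$$\sum_{i=1}^{\theta-1}(1-\zeta^i)>1-\omega^{\theta-1}.$$
For $\theta=3$, the left side is $(1-\zeta)(2+\zeta)>(1-\omega)(3+\omega)/2\ge1-\omega^2$. Increasing $\theta$ by one adds at least $1-\zeta\ge(1-\omega)\omega$ on the left, and adds $(1-\omega)\omega^{\theta-1}$ on the right. ∎

## B. Proof of Theorem 2

For (3.3), take $\lambda=0$ and $\eta=\sqrt{H/n}$. For (3.4), take $\lambda=\ln(e\theta)$ and $\eta=\frac13\sqrt{H/(\lambda n)}$. If $\eta>1/4$, the claimed bound exceeds $n$. We therefore assume $\eta\le1/4$.

**The potential.** Let
$$\chi(w)=w\psi'(w)-\psi(w)=\frac w\alpha+\frac{\ln(1+\theta w)}{m\eta}.$$
As a function of $\psi'(w)$, this is the convex conjugate of $\psi$, with derivative $w$. So a shift by $s$ from $w$ to $w'$ satisfies
$$\chi(w')-\chi(w)\le sw'.\tag{B.1}$$

Let $\Phi$ be the sum of all normalizing amounts $\nu$ used so far, plus $\sum_j\chi(w_j)$ over the current pool. Initially $\Phi=0$. By (B.1), normalizing never increases $\Phi$. Each birth adds $\chi(f/\theta)$.

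**Bonuses.** Levels never fall below $1/\theta$. Each vector therefore receives at most $\log_2f$ bonuses, and step 2 terminates. If $P$ is the new level at a bonus, then
$$\psi'(2P)-\psi'(P)\ge\frac{\theta}{m\eta}\ln\frac{2\theta P+2}{2\theta P+1}\ge\frac{\theta}{m\eta(2\theta P+2)}\ge\frac1{4m\eta P}.$$
The weight is below $P$ before the bonus, so it is below $2P$ afterwards. By (B.1), a bonus adds at most $1/(2m\eta)$ to $\Phi$.

When the loop ends, $P_j\le2p_j+2/\theta$ for all $j$. Hence $\sum_jP_j\le4$ whenever $\lambda>0$.

**Lemma 1** *Conditionally on everything before the draw in round $t$, step 5 changes $\Phi$ in expectation by at most*
$$-\langle p,\ell_t\rangle+\alpha/8+(2+16\lambda)\eta.$$

*Proof.* Drop the index $t$. Let $u$ be the weight vector after step 5, and put $z=\hat\ell-\ell$. Let $D_\varphi$ denote the Bregman divergence of $\varphi$. Substituting $\psi'(u_j)=\psi'(p_j)-\hat\ell(j)-\nu$ into the definition of $\chi$ shows that the change equals
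$$-\langle p,\hat\ell\rangle+\Big[\langle p-u,\ell\rangle-\frac{\mathrm{KL}(u\|p)}\alpha\Big]+\sum_j\Big[(p_j-u_j)z_j-\frac{D_\varphi(u_j,p_j)}{m\eta}\Big].\tag{B.2}$$
The first bracket is at most $\langle p,\ell\rangle+\alpha^{-1}\ln\sum_jp_je^{-\alpha\ell(j)}$, which is at most $\alpha/8$ by Hoeffding's lemma.

We claim that the $j$-th term of the sum is at most
$$m\eta\,z_j^2\,p_j(p_j+1/\theta).\tag{B.3}$$
This is clear if $(p_j-u_j)z_j\le0$. If $z_j>0$ and $u_j<p_j$, it follows from $D_\varphi(u_j,p_j)\ge\varphi''(p_j)(p_j-u_j)^2/2$, which holds because $\varphi''$ is decreasing.

In the remaining case, $-1\le z_j<0$ and $u_j>p_j$. Then $q_j<1$, so $p_j+1/\theta\le2/m$. Put
$$A=\frac{p_j}{p_j+1/\theta},\qquad x=\frac{u_j}{p_j}-1,\qquad y=m\eta|z_j|(p_j+1/\theta)\le\frac12.$$
For $v\ge p_j$ we have $\varphi''(v)\ge A/v^2$, so $D_\varphi(u_j,p_j)\ge A(x-\ln(1+x))$. The term is thus at most
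$$\frac A{m\eta}\big(yx-x+\ln(1+x)\big)\le\frac A{m\eta}\big(-y-\ln(1-y)\big)\le\frac{Ay^2}{m\eta},$$
which equals (B.3).

If $q_j=1$, then $z_j=0$. Otherwise $Ez_j^2=\ell(j)^2(q_ja^2-2q_ja+1)$, where $a=1/(q_j+\gamma_j)\in[0,1/q_j]$. By convexity in $a$, this is at most $1/q_j=1/(mp_j)$. So the sum in (B.2) has expectation at most $\eta\sum_j(p_j+1/\theta)\le2\eta$.

Finally,
$$\langle p,\ell\rangle-E\langle p,\hat\ell\rangle\le\sum_{j:q_j<1}\frac{p_j\gamma_j}{q_j}\le4\lambda\eta\sum_jP_j\le16\lambda\eta.\qquad∎$$

Adding all contributions to the potential gives
$$E\Phi_{\rm end}\le\theta\chi(f/\theta)+\mathbf 1[\lambda>0]\frac{\theta\log_2f}{2m\eta}-EM+\frac{\alpha n}8+(2+16\lambda)\eta n.\tag{B.4}$$

**Comparison with a lineage.** Let $J$ be a best lineage with at most $f$ members. Consider the segment of rounds in which it follows $j$. The segment starts at the birth of $j$. At its end $w_j\le1$, so $\psi'(w_j)\le0$. With all sums taken over the segment, this says
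$$\psi'(f/\theta)-\sum\nu-\sum\hat\ell_t(j)+\sum(\text{bonuses of }j)\le0.$$

Let $\Xi$ be the total, over the segments, of $\sum(\hat\ell_t(j)-\ell_t(j))-\sum(\text{bonuses of }j)$. The segments partition the rounds, and at the end $\sum_j\chi(w_j)\ge1/\alpha$. Therefore
$$\Phi_{\rm end}\ge1/\alpha-f|\psi'(f/\theta)|-L(J)-\Xi.$$
Combine this with (3.2) and (B.4), and use $\ln(1+f)+f\ln(1+1/f)\le\ln(2ef)$. We obtain
$$E\Re_f\le\frac{\alpha n}8+\frac{G-1}\alpha+(2+16\lambda)\eta n+\frac\theta{m\eta}\Big(\ln(2ef)+\mathbf 1[\lambda>0]\frac{\log_2f}2\Big)+E\Xi.\tag{B.5}$$

**Oblivious environments.** Condition on the environment, so that $J$ is fixed. There are no bonuses and the estimates are unbiased, so $E\Xi=0$. The remaining terms after the first two total at most $2\eta n+2H/\eta=4\sqrt{nH}$. This proves (3.3).

**Adaptive environments.** If $q_j<1$, then
$$\frac{\gamma_j\ell_t(j)}{q_j+\gamma_j}\le\frac{\gamma_j\ell_t(j)}{q_j+\gamma_j\ell_t(j)}\le\ln\Big(1+\frac{\gamma_j\ell_t(j)}{q_j}\Big).$$
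As in [9], it follows that $\exp\big(\gamma_j(\hat\ell_t(j)-\ell_t(j))\big)$ has conditional mean at most 1. This also holds when $q_j=1$.

Index the vectors in order of birth. Fix $j$ and a level $P=2^{-i}f/\theta\ge1/\theta$, and put $\gamma=4\lambda\eta mP$. Let $D_{j,P}\ge0$ be the largest partial sum of $\gamma(\hat\ell_t(j)-\ell_t(j))$ over the rounds in which $j$ has level $P$ at step 4. Ville's inequality gives $\Pr(D_{j,P}\ge x)\le e^{-x}$, so $E(D_{j,P}-\lambda)_+\le e^{-\lambda}$.

Within the segment of $j$, these rounds contribute at most $\lambda/\gamma+(D_{j,P}-\lambda)_+/\gamma$ to $\Xi$. For $i\ge1$, the amount $\lambda/\gamma$ is exactly the bonus received on entering the level, and the two cancel. For $i=0$ it equals $\theta/(4m\eta f)$, and there are at most $f$ segments. Since $\sum_P1/P\le2\theta$,
$$E\Xi\le\frac\theta{4m\eta}+\theta e^{-\lambda}\frac{2\theta}{4\lambda\eta m}\le\frac\theta{2m\eta}.$$

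Now $\ln(2ef)+\frac12\log_2f+\frac12\le2.2\ln(ef)$. The last three terms of (B.5) are therefore at most $18\lambda\eta n+2.2H/\eta=12.6\sqrt{nH\lambda}$. This proves (3.4).

If the whole pool is evaluated and $\varphi$ and step 2 are dropped, then $z=0$ and $\Xi=0$. The same argument leaves only the first two terms. ∎

## C. Proof of Theorem 3

The letter $c$ denotes positive universal constants. Given the hidden marks defined below and the past, the losses in each round are independent Bernoulli variables. A pair $(j,t)$ is *biased* if $\ell_t(j)$ has mean $\frac12-\Delta$, where $\Delta\le\frac14$. All other pairs have mean $\frac12$. Rounds left over from rounding have zero losses.

### C.1 The term $G$

This part is the usual experts lower bound repeated over phases; compare [8]. Put
$$f'=\min\{f,\lfloor\theta/2\rfloor,n\},\quad k=\lfloor\theta/f'\rfloor\ge2,\quad N=\lfloor n/f'\rfloor,\quad\Delta=\min\Big\{\tfrac14,\sqrt{\tfrac{\ln k}{8N}}\Big\}.$$
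Use $f'$ phases of $N$ rounds. Each phase starts with $k$ newborns. One of them, chosen uniformly, is marked and is biased throughout the phase. It is the parent of the next batch.

Fix a round $t$ and condition on the earlier phases. Let $\Pr_0$ be the law with no bias in the current phase. Let $Q_j$ be the likelihood ratio of the losses before $t$ when $j$ is marked. Then $E_0Q_j^2\le(1+4\Delta^2)^N\le\sqrt k$. By Cauchy–Schwarz, the learner uses the marked vector with probability
$$\frac1k\sum_jE_0\big[Q_j\mathbf 1[I_t=j]\big]\le\frac{k^{1/4}}k\sum_j\sqrt{\Pr\nolimits_0(I_t=j)}\le k^{-1/4}.$$

The record of the last marked vector is biased in all $f'N\ge n/2$ rounds. Hence $E\Re\ge(1-2^{-1/4})\Delta n/2$. If $f'=n$, then $\Delta=1/4$. Otherwise $f'\ge f/3$ and $\ln k\ge c\ln(e\theta/f)$. In both cases,
$$E\Re\ge c\min\{n,\sqrt{nG}\}.\tag{C.1}$$

This proves both assertions when $n\le G$, or when $\theta$ is below any fixed constant. From now on, $n>G\ge f$ and $\theta$ is sufficiently large.

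### C.2 Windows

Let $F=2^h$ be the largest power of two not exceeding $\min\{f+1,\sqrt\theta\}$. Redefine $k=\lfloor\theta/F\rfloor$ and $N=\lfloor n/F\rfloor\ge1$, and put $n'=FN$. Then
$$h\ge\max\{1,c\ln(ef)\},\qquad k\ge\theta^{1/3},\qquad k/N\ge\theta/(2n),\qquad n'\ge n/2.\tag{C.2}$$

Divide the first $n'$ rounds into $F$ slots of length $N$, with boundaries $0,\dots,F$. A batch of $k$ vectors is born at each boundary $0,\dots,F-2$.

A *window* is a dyadic interval of $2^r$ slots, where $1\le r\le h$. The *candidates* of a window $W$ are the $a_W=k2^{r-1}$ vectors born in its first half. Its *test period* is its second half, which has $T_W=N2^{r-1}$ rounds. We say that $W$ *owns* the pair $(j,t)$ if $j$ is a candidate and $t$ is in the test period.

A pair has at most one owner, because an owner must be the smallest dyadic interval containing both $b_j$ and $t$. If $O_W$ counts the evaluated pairs owned by $W$, then
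$$\sum_WO_W\le mn',\qquad\sum_WT_W=\frac{hn'}2,\qquad\frac{T_W}{a_W}=\frac Nk.\tag{C.3}$$

In each construction below, some windows are declared *successful* when they end. A successful window has a *champion*, which is a candidate biased throughout the test period.

Parents are chosen as follows. Put $C_0=0$, and let $\sigma_0$ be a fixed vector of the first batch. At boundary $s$, let $C_s$ be the maximum of $C_{s-1}$ and the numbers $C_{s'}+T_W$ over successful windows $W=(s',s]$. If $C_s=C_{s-1}$, put $\sigma_s=\sigma_{s-1}$. Otherwise let $\sigma_s$ be the champion of the largest maximizing window. The batch born at $s\ge1$ has parent $\sigma_s$.

In particular, **announced parents depend only on windows that have already ended.**

**Lemma 2** *The record of $\sigma_F$ contains at least $C_F$ biased pairs. Moreover, $C_F\ge\sum_{W\in\mathcal D}T_W$ for every family $\mathcal D$ of disjoint successful windows.*

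*Proof.* The second assertion follows from the recursion.

For the first, fix $W=(s',s]$. We claim that for $s'\le u<s$, the vectors $\sigma_u$ and $\sigma_{s'}$ have the same record before $s'$. If $u>s'$ and $\sigma_u\ne\sigma_{u-1}$, then $\sigma_u$ is the champion of a window ending strictly inside $W$. That window is contained in $W$, so $\sigma_u$ was born at a boundary in $[s',u)$. The claim follows by induction on $u$.

Thus every candidate of $W$ inherits the record of $\sigma_{s'}$ before $s'$, and a champion adds $T_W$ biased pairs to it. Induction on $s$ shows that $\sigma_s$ has at least $C_s$ biased pairs up to boundary $s$. ∎

### C.3 The oblivious environment

Make each window successful independently with probability $\rho=1/(2h)$, with a uniformly chosen champion. The biased pairs are exactly those of champions in their test periods. Take
$$\Delta=\min\Big\{\tfrac14,\tfrac1{20}\sqrt{kh/(Nm)}\Big\}.$$

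A slot lies in some successful window with probability $1-(1-\rho)^h>1/3$. Applying Lemma 2 to the maximal successful windows gives $EC_F\ge n'/6$. The ancestry of $\sigma_F$ does not depend on the realized losses, so its expected loss is at most $n'/2-\Delta n'/6$.

Fix $W$. Let $E_{W,0}$ condition on $W$ being unsuccessful, and let $E_{W,j}$ condition on it being successful with champion $j$. Let $A_{W,j}$ count the predictions made with $j$ in the test period, and let $O_{W,j}$ count its evaluations there.

Compare the joint laws of the other windows' choices and the learner's history through the end of $W$. The announced parents follow the same rule under both, so only the evaluations of $j$ in the test period contribute to the divergence. Each contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give
$$E_{W,j}A_{W,j}\le E_{W,0}A_{W,j}+T_W\Delta\sqrt{2E_{W,0}O_{W,j}}.$$

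Also $E_{W,0}O_W\le2EO_W$, since $\rho\le1/2$. Average over $j$, sum over $W$, and apply Cauchy–Schwarz with (C.3). The expected number of predictions made with biased pairs is at most
$$\rho\sum_W\Big(\frac{T_W}{a_W}+2\Delta T_W\sqrt{\frac{EO_W}{a_W}}\Big)\le\frac{n'}{4k}+\Delta n'\sqrt{\frac{Nm}{2kh}}\le\frac{n'}{12}.$$

By (C.2), it follows that $E\Re\ge\Delta n'/12\ge c\min\{n,\sqrt{nH}\}$. Choosing the worse of this environment and that of (C.1) proves the oblivious assertion.

### C.4 The adaptive environment

Put
$$\tau=\Big\lceil\frac{16Nm}{kh}\Big\rceil,\qquad\Delta=\min\Big\{\frac14,\frac1{80}\sqrt{\frac{\ln k}\tau}\Big\}.$$
Independently for each window, mark each candidate independently with probability $\pi=k^{-1/2}$. A marked candidate is biased during the test period until it has been evaluated $\tau$ times there, and is unbiased afterwards. The window is successful if some marked candidate is evaluated fewer than $\tau$ times. The first such candidate is its champion.

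**Posterior probabilities.** Fix $W$ and a time no later than its last round. Condition on the learner's random seed, its history so far, and the marks of all other windows. The parent announcements give no further information about the marks of $W$, and the likelihood factorizes over its candidates. These marks are therefore conditionally independent, with odds
$$\frac\pi{1-\pi}Q_{W,j}.$$
Here $Q_{W,j}$ is the likelihood ratio of the evaluations of $j$ so far in the test period, counting only the first $\tau$.

Given the marks, the successive increments of $\ln Q_{W,j}$ can be read from a sequence of $\tau$ independent variables with values $\ln(1\pm2\Delta)$. Their range has length at most $5\Delta$, and their mean is at most $4\Delta^2$ in absolute value. Since $\tau\Delta^2\le(\ln k)/6400$, Hoeffding's maximal inequality shows that $|\ln Q_{W,j}|$ ever exceeds $\frac14\ln k$ with probability at most
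$$2\exp\Big(-\frac{2(\frac18\ln k)^2}{25\tau\Delta^2}\Big)\le2k^{-8}.$$
There are at most $h\theta\le k^6$ pairs $(W,j)$. So, outside an event of probability $2k^{-2}$, all these posterior probabilities remain in
$$\big[\tfrac12k^{-3/4},\ 2k^{-1/4}\big].\tag{C.4}$$

**The learner.** The pair $(I_t,t)$ has at most one owner, and the learner chooses it before seeing the losses of round $t$. Summing over the possible owners and using (C.4), this pair is biased with probability at most $2k^{-1/4}+2k^{-2}\le1/8$. Hence
$$EM\ge n'/2-\Delta n'/8.$$

**The comparator.** Call $W$ *heavy* if $O_W>a_W\tau/2$. By (C.3),
$$\sum_{W\text{ heavy}}T_W\le\frac Nk\cdot\frac{2mn'}\tau\le\frac{hn'}8.$$

In a window that is not heavy, at least $k/2$ candidates are evaluated fewer than $\tau$ times. These candidates are determined by the history at the end of the window. By conditional independence and (C.4), the probability that a given window is neither heavy nor successful is at most $2k^{-2}+\exp(-k^{1/4}/4)\le1/4$. Consequently,
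$$E\sum_{W\text{ successful}}T_W\ge\frac34\cdot\frac{hn'}2-\frac{hn'}8=\frac{hn'}4.$$
Windows of equal length are disjoint, and there are $h$ lengths. Lemma 2 therefore gives $EC_F\ge n'/4$.

The ancestry of $\sigma_F$ now depends on the observed losses, so we must bound its fluctuation. Birth times are fixed, and there are at most $(k+1)^{F-1}\le e^G$ lineages. Along each of them, the losses minus their conditional means are martingale differences with ranges of length 1. By Hoeffding's lemma, the expected maximum of their sums is at most $\sqrt{nG/2}$. Thus the expected loss of $\sigma_F$ is at most $n'/2-\Delta n'/4+\sqrt{nG/2}$.

Using (C.2) and $\tau\le2\max\{1,16Nm/(kh)\}$, we conclude that
$$E\Re\ge\frac{\Delta n'}8-\sqrt{nG/2}\ge c\min\{n,\sqrt{nH\ln(e\theta)}\}-\sqrt{nG/2}.\tag{C.5}$$

Let $R$ be the larger of the learner's expected regrets in the environments of (C.1) and (C.5). Since $n>G$, (C.1) gives $\sqrt{nG}\le R/c$. Substituting this into (C.5) gives $R\ge c\min\{n,\sqrt{nH\ln(e\theta)}\}$, with a smaller constant. Together with (C.1), this proves the adaptive assertion. ∎
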